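# The sample complexity of nonconcave and DR-submodular maximization with convex functional constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many samples are needed to reach a prescribed approximation ratio when a nonconcave function is maximized under convex expectation constraints. For every given Lipschitz objective, the answer is governed by one number $\mathcal N$. It is the least $N$ such that every finite family of high-value points contains a $1/N$ fraction whose centroid has nearly the required value. Stochastic approximation needs about $\mathcal N$ samples, and methods that reuse samples need about $\log\mathcal N$. Apart from logarithms and a constant rescaling of the accuracy, the upper and lower bounds differ by factors polynomial in the accuracy and independent of the dimension $n$. For DR-submodular objectives, which may themselves be sampled, we also determine the worst case. Exceeding the classical ratios $1-1/e$ (monotone) and $(1-h)/4$ (non-monotone) by $\Delta$ takes $\exp(\Theta(n\Delta^2\log(1/\Delta)))$ samples. In particular, polynomially many samples improve both ratios by $\Theta(n^{-1/2})$.

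**Keywords:** DR-submodular maximization, Functional constraints, Stochastic approximation, Sample complexity, Approximation ratio

## 1 Introduction

Limits on risk, cost or service level are usually averages over a distribution known only through data. If the objective is concave, the amount of data needed to respect such limits does not grow with the number of variables. Many objectives in allocation and inference are not concave, DR-submodular functions being a standard example, and one then settles for a fraction of the optimal value. We ask which fraction a given amount of data can secure. The problem is

$$\max_{x\in X}\ f_0(x)\qquad\text{s.t.}\quad f_i(x):=\mathbb E_\xi[F_i(x,\xi)]\le 0,\quad i\in[m], \tag{1.1}$$

where $X\subseteq[0,1]^n$ is a known compact convex set and each $F_i(\cdot,\xi)$ is convex. Let $x^*$ be an optimal solution. An algorithm is *$(\gamma,\epsilon)$-accurate* if, on every admissible instance, its output $\bar x\in X$ satisfies

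$$\gamma f_0(x^*)-\mathbb E[f_0(\bar x)]\le\epsilon,\qquad \mathbb E\big[\max_i\,[f_i(\bar x)]_+\big]\le\epsilon .$$

Ju, Wang and Xu [16] studied (1.1) for DR-submodular $f_0$, seeking the highest ratio with the smallest error and violation. They obtained the ratios $1-1/e$ for monotone objectives and $(1-h)/4$ in general, where $h$ is the $\ell_\infty$-norm of a known feasible point. This leaves two questions. What does a ratio $\gamma$ cost for a *particular* objective? How far above these two ratios can one go with a given number of samples? We answer both.

### 1.1 Related Work

**DR-submodular maximization**

The two ratios cannot be improved by a constant with subexponentially many queries to the objective [20, 24, 13, 19]. Both follow from comparisons of $f_0$ with a linear function, built from averaged gradients [25, 21]. Such comparisons recently gave the ratio $2\sqrt3-3$ [1], and then the optimal constant [8], for down-closed sets. The lower bounds in this literature hide the objective and leave the feasible set public, so they give no information about a fixed objective. Lower-order gains over $1-1/e$ are known for set functions, by partial enumeration when solutions are small [20] and by measured continuous greedy when they are dense [10]. Our second algorithm combines continuous versions of these two effects with the averaged gradients of [25].

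**Constrained stochastic optimization**

For concave objectives, dimension-free rates follow from Polyak's switching method [22] and its stochastic form [18]. In stochastic convex optimization, empirical risk minimization may need a number of samples linear in $n$ [23, 11, 6], although other algorithms do not. We borrow the random decoys of [23, 11], but our lower bound holds for all algorithms. Sample complexity with integer variables is studied in [9].

**Oracle complexity and learning**

Maximizing a norm over a convex body given by an oracle can take exponentially many queries [5]. Closest to our characterization is the work of Basu and Oertel [4]. They control the oracle complexity of convex minimization over a nonconvex set by the depth of centerpoints, with an upper bound involving a logarithmic volume ratio. Approximate fingerprints [2] play a similar role in exact learning. Our first algorithm adapts the idea of Hanneke, Livni and Moran [12] of splitting weighted experts when no admissible query would make progress. It also uses the view of gradient descent as exponential weighting of a Gaussian [15]. The sets of centroids in our lower bounds are zonoid trimmed regions [17].

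### 1.2 Our contributions

Let $X_0$ be empty or consist of one known feasible point $x^0$, and put

$$u(p)=\max\{f_0(x):x\in\operatorname{conv}(X_0\cup\{p\})\}.$$

Thus $u=f_0$ when $X_0$ is empty. Write $\mathrm c(\pi)$ for the centroid of a probability measure $\pi$.

**Definition 1.1.** The *averaging number* $\mathcal N(\gamma,\epsilon)$ of $f_0$ is the least positive integer $N$ with the following property. For every finitely supported probability measure $\mu$ on $X$, there is a probability measure $\pi\le N\mu$ with

$$u(\mathrm c(\pi))\ge\gamma\min_{y\in\operatorname{supp}\mu}f_0(y)-\epsilon .$$

Quasi-concave functions have $\mathcal N=1$. For Lipschitz $f_0$, $\gamma\le1$ and $\epsilon>0$, the number is finite, as one sees by cutting $X$ into small cells.

An *evaluation* returns the sampled values and subgradients at one point. Fix $f_0$ and give it to the algorithm. Let $Q(\gamma,\epsilon)$ be the least number of samples used by a $(\gamma,\epsilon)$-accurate algorithm that evaluates each sample once, as in stochastic approximation. Let $S(\gamma,\epsilon)$ be the same quantity when each sampled function is revealed in full.

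1. **Every objective.** Theorems 4.1 and 4.2 show that $Q\approx\mathcal N$ and $S\approx\log\mathcal N$, in the sense stated in the abstract. No submodularity is assumed. One algorithm attains both bounds, though it is not computationally efficient.

2. **DR-submodular objectives.** Exceeding either ratio of [16] by $\Delta$ takes $\exp(\Theta(n\Delta^2\log(1/\Delta)))$ samples in the worst case (Corollaries 5.4 and 6.3). The upper bound needs only stochastic values and gradients of the objective. The lower bound holds for an explicit polynomial objective and a single constraint.

To our knowledge, neither the characterization nor the matching exponent was known. We have not optimized the powers of $\epsilon$.

### 1.3 Notations, assumptions and organization

Fix $D>0$ at least the Euclidean diameter of $X$. Norms, distances, gradients and projections $\Pi$ refer to the inner product $\langle x,y\rangle=x^Ty/D^2$. Hence $X$ has diameter at most one. Inequalities between vectors and the operations $\vee,\wedge$ are coordinate-wise. Throughout, $\gamma\in(0,1]$, $\epsilon\in(0,1/2]$ and $f^*=f_0(x^*)$, and $C$ denotes absolute constants. To avoid questions of measurability, $\xi$ takes countably many values.

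**Assumption 1.1.** *The function $f_0:[0,1]^n\to\mathbb R_+$ is 1-Lipschitz, and $f_0\le1$ on $X$.*

**Assumption 1.2.** *Each $F_i(\cdot,\xi)$, $i\in[m]$, is convex, satisfies $|F_i|\le1$ on $X$, and comes with subgradients of norm at most one.*

**Assumption 1.3.** *Problem (1.1) is feasible, and every point of $X_0$ is feasible.*

The next assumption is used only for Algorithm 2.

**Assumption 1.4.** *The function $f_0$ is continuously differentiable and DR-submodular, that is, $\nabla f_0(x)\ge\nabla f_0(y)$ for $x\le y$. An evaluation also returns an unbiased estimate of $\nabla f_0(x)$ of norm at most one, for any $x\in[0,1]^n$. For $x\in X$ it returns an unbiased estimate of $f_0(x)$ in $[0,1]$ as well.*

**Remark 1.1.** A nonnegative DR-submodular function is concave along nonnegative directions. It satisfies $f_0(sx)\ge sf_0(x)$ for $s\in[0,1]$, and $f_0(x+y)\le f_0(x)+f_0(y)$ when $x,y,x+y\in[0,1]^n$. We also use the standard inequalities [14, 7]

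$$\begin{aligned}\langle\nabla f_0(x),y-x\rangle&\ge f_0(x\vee y)+f_0(x\wedge y)-2f_0(x),\\ f_0(x\vee y)&\ge(1-\|x\|_\infty)f_0(y).\end{aligned}\tag{1.2}$$

Our upper bounds need neither Slater's condition nor Lipschitz gradients.

Section 2 describes the algorithms, and Section 3 states the auxiliary lemmas. Section 4 treats general objectives. Sections 5 and 6 treat the two DR-submodular cases. Section 7 gives examples, and Section 8 concludes.

## 2 Algorithm framework

We first merge the constraints. A *batch* $\zeta=(\xi_1,\dots,\xi_b)$ consists of $b=\max\{1,\lceil2\epsilon^{-2}\log m\rceil\}$ independent samples. Put

$$G(x,\zeta)=\max_{i\in[m]}\frac1b\sum_{s=1}^bF_i(x,\xi_s),\qquad g(x)=\mathbb E[G(x,\zeta)].$$

Then $G(\cdot,\zeta)$ satisfies Assumption 1.2, with a subgradient that we denote by $\nabla G$. Jensen's inequality and the maximal inequality for sub-Gaussian variables give

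$$\max_if_i\le g\le\max_if_i+\epsilon\quad\text{on }X,\qquad\text{so that } g(x^*)\le\epsilon. \tag{2.1}$$

### 2.1 General objectives

The state of the first algorithm is a finitely supported probability measure $\omega$ on $X$. Its proximity to a point $y$ is measured by

$$\Psi_\omega(y)=\sum_w\omega(w)\kappa(y,w),\qquad\kappa(y,w)=e^{-\beta\|y-w\|^2}.$$

The algorithm guesses a level set $Y_\tau=\{y\in X:f_0(y)\ge\tau\}$ containing $x^*$. In each round it first raises $\Psi_\omega$ on all of $Y_\tau$, which takes no samples. Once $\Psi_\omega$ can no longer be doubled, a constant fraction of $\omega$ splits into $N$ parts whose centroids are close to points of high value. The constraints are sampled at these points.

**Algorithm 1**

*Input:* $f_0$, $\gamma$, $\epsilon$. Set $N=\mathcal N(\gamma,\epsilon)$, $\beta=\epsilon^{-2}\log(6N)$ and $T=\lceil6\beta\epsilon^{-2}\rceil$.

1. For each $\tau\in\{0,\epsilon,2\epsilon,\dots\}$ with $Y_\tau\ne\emptyset$, let $\omega$ be a unit mass in $X$ and repeat the following $T$ times.
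   - Obtain $\omega^+$ and $(\rho_j,p_j)_{j\in[N]}$ from Lemma 3.1. Add the $p_j$ to a list $\mathcal L$.
   - For each $j$, take a new batch $\zeta_j$ and set $\ell_j(y)=G(p_j,\zeta_j)+\langle\nabla G(p_j,\zeta_j),y-p_j\rangle$.
   - For each $j$ and $w$, remove the mass $\rho_j(w)/(6N)$ from $\omega^+$ at $w$. Multiply it by $e^{-\epsilon\ell_j(w)}$ and place it at $\Pi_X(w-\frac{\epsilon}{2\beta}\nabla\ell_j)$.
   - Divide the resulting measure by its total mass $W$ to obtain the next $\omega$.
2. Estimate $g$ at each point of $\mathcal L$ from $\lceil2\epsilon^{-2}\log(2|\mathcal L|/\epsilon)\rceil$ new batches. Among the points with estimate at most $26\epsilon$, let $p$ maximize $u$.

*Output:* a maximizer of $f_0$ on $\operatorname{conv}(X_0\cup\{p\})$, or any point of $X$ if there is no such $p$.

The batches of one round, over all $j$ and $\tau$, may be independent or may all be the same batch. Likewise, the points in Step 2 may share their batches. Independence gives our bound on $Q$, and sharing gives our bound on $S$.

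### 2.2 DR-submodular objectives

The second algorithm does not know $f_0$. It uses a map $\mathcal M(p)\in\operatorname{conv}(X_0\cup\{p\})$ and vector fields $\Gamma_v(p)$, specified in Sections 5 and 6. Each $\Gamma_v(p)$ is an integral of gradients of $f_0$ against a nonnegative measure of mass at most one. One evaluation therefore gives an unbiased estimate of it with norm at most one. We also use the barrier

$$\mathcal B(p)=\frac1n\sum_{i=1}^n\log(p_i+\delta),\qquad\delta=\epsilon D/\sqrt n,$$

which satisfies $\|\nabla\mathcal B\|\le1/\epsilon$ on the cube. Note that $\|\delta\mathbf 1\|=\epsilon$.

The subroutine $\mathrm{Switch}(v,\Phi)$ works on $X_v=\{x\in X:x\ge v\}$ and is skipped if this set is empty. Starting from any $p\in X_v$, it repeats the following $\lfloor4\epsilon^{-4}\rfloor+1$ times.

- Estimate $g(p)$, $\mathbb E[\nabla G(p,\zeta)]$, $\Phi(p)$ and $f_0(\mathcal M(p))$.
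- If the estimate of $g(p)$ exceeds $4\epsilon$, let $d$ be minus the estimated subgradient. Otherwise *record* $p$ and let $d$ be the estimate of $\Phi(p)$.
- Replace $p$ by $\Pi_{X_v}(p+\epsilon^3d/4)$.

**Algorithm 2**

*Input:* $\epsilon$ and an integer $1\le k\le\sqrt n$. Set $L=\lceil2n/k^2\rceil$ and $K=60\epsilon^{-9}\binom{n+L}{L}$. Every estimate averages $\lceil4K\epsilon^{-3}\rceil$ independent terms.

1. For each $\lambda\in\epsilon\mathbb Z\cap[0,1]$, run $\mathrm{Switch}(\mathbf 0,\Gamma_{\mathbf 0}+\lambda\nabla\mathcal B)$.
2. For each $p$ recorded in Step 1, call the vectors $k(p_i+\delta)e_i$, $i\in[n]$, its *atoms*. For every sum $v$ of at most $L$ of these atoms, with repetition allowed, run $\mathrm{Switch}(v,\Gamma_v)$.

*Output:* $\mathcal M(p)$, where $p$ is the recorded point with the largest estimate of $f_0(\mathcal M(p))$.

## 3 Auxiliary lemmas

Assumptions 1.1–1.3 are in force throughout. The proofs are in Appendix A.

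The first lemma supplies the splitting step of Algorithm 1. It is the reason that the dimension does not appear in the bounds.

**Lemma 3.1.** *Let $N,\beta$ be as in Algorithm 1, let $Y_\tau\neq\emptyset$, and let $\omega$ be a finitely supported probability measure on $X$. There are finitely supported probability measures $\omega^+,\rho_1,\dots,\rho_N$ on $X$ and points $p_1,\dots,p_N\in X$ such that $\Psi_{\omega^+}\ge\Psi_\omega$ on $Y_\tau$ and*

$$\sum_j\rho_j\le6N\omega^+,\qquad u(p_j)\ge\gamma\tau-\epsilon,\qquad\|p_j-\mathrm c(\rho_j)\|\le\epsilon .$$

The next lemma shows that one of the listed points is nearly feasible.

**Lemma 3.2.** *If $\tau\le f^*$, then with probability at least $1-\epsilon$ the run at level $\tau$ lists a point $p$ with $g(p)\le25\epsilon$.*

For Algorithm 2, it is enough to verify two comparison inequalities.

**Lemma 3.3.** *Let Assumption 1.4 hold and let $0<\gamma_0\le1-1/e$. Suppose that for all $p,y\in X$, all $\mathbf 0\le v\le y\wedge p$ and all $\mathbf 0\le r\le y\wedge kp$,*

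$$f_0(\mathcal M(p))+\langle\Gamma_v(p),y-p\rangle\ge\gamma_0\Big(f_0(y)+\frac14f_0(v)\Big), \tag{3.1}$$

$$f_0(\mathcal M(p))+\langle\Gamma_{\mathbf 0}(p),y-p\rangle\ge\gamma_0\Big(f_0(y)+\frac1{4k}\big[f_0(r)-f_0(\mathcal M(p))\big]_+\Big). \tag{3.2}$$

*Then Algorithm 2 is $(\gamma_0(1+\frac1{64k}),7\epsilon)$-accurate. It uses at most $\epsilon^{-C}\log(2m)\exp(Cnk^{-2}\log(2k))$ samples, each evaluated once.*

The last two lemmas serve the lower bounds. Write $\sigma_Z(a)=\max_{z\in Z}\langle a,z\rangle$.

**Lemma 3.4.** *Let $Z\subseteq X$ be nonempty, compact and convex, and let $N\ge4$. Suppose a finitely supported probability measure $\mu$ on $X$ satisfies*

$$\mu\{y:\langle a,y\rangle>\sigma_Z(a)\}\le1/N\qquad\text{for all }a. \tag{3.3}$$

*Put $M=\lfloor\sqrt N\rfloor$ and $l=\lfloor\epsilon^{-2}\rfloor$. There are $y_1,\dots,y_M\in\operatorname{supp}\mu$ such that, for every unit vector $a$, the set $J(a)=\{j:\langle a,y_j\rangle\ge\sigma_Z(a)+\epsilon\}$ has fewer than $3l$ elements.*

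**Lemma 3.5.** *Let $k\ge3$, let $\mu$ be uniform on $[k]^B$, and let $\pi\le N\mu$ be a probability measure with marginals $q^1,\dots,q^B$. Then*

$$\frac1B\sum_{j=1}^B\sum_{i=1}^k(q^j_i)^2\le\frac1k+\frac{\log N}{B(\log k-1)} .$$

## 4 General case

In this section $f_0$ is any objective satisfying Assumption 1.1.

**Theorem 4.1.** *Let $N=\mathcal N(\gamma,\epsilon)$. Algorithm 1 is $(\gamma,30\epsilon)$-accurate, and*

$$Q(\gamma,30\epsilon)\le Cb\,\epsilon^{-8}N\log^2(2N),\qquad S(\gamma,30\epsilon)\le Cb\,\epsilon^{-4}\log(2N).$$

*Proof.* One of the levels satisfies $f^*-\epsilon<\tau\le f^*$. By Lemmas 3.1 and 3.2, with probability at least $1-\epsilon$ the list contains a point with $g\le25\epsilon$ and $u\ge\gamma f^*-2\epsilon$. By Hoeffding's inequality, all estimates in Step 2 are within $\epsilon$ with probability at least $1-\epsilon$.

When both events occur, the selected point has $g(p)\le27\epsilon$ and $u(p)\ge\gamma f^*-2\epsilon$. By (2.1), convexity and the feasibility of $X_0$, the output has $\max_i f_i(\bar x)\le27\epsilon$. Otherwise the error and the violation are at most one. This proves the accuracy.

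The list has $O(NT/\epsilon)$ points, where $T=O(\epsilon^{-4}\log(2N))$. Step 2 uses $O(\epsilon^{-3}\log(2N))$ batches per point, which gives the bound on $Q$. With shared batches, Step 1 uses $T$ batches and Step 2 uses $O(\epsilon^{-3}\log(2N))$ in total. This gives the bound on $S$. □

We next show that no algorithm has a substantially better dependence on $\mathcal N$, for any objective.

**Theorem 4.2.** *It holds that*

$$Q(\gamma,\epsilon)\ge4\epsilon\,\big(\mathcal N(\gamma,7\epsilon)-1\big)-1,\qquad S(\gamma,\epsilon)\ge\frac{\log\mathcal N(\gamma,7\epsilon)}{2\log(6/\epsilon^2)}-2 .$$

*Both bounds hold already for a single constraint that satisfies Slater's condition with margin $\epsilon$.*

*Proof.* Put $N=\mathcal N(\gamma,7\epsilon)-1$, which we may assume is positive. By definition there is a measure $\mu$, with $\tau=\min_{\operatorname{supp}\mu}f_0$, such that $u(\mathrm c(\pi))<\gamma\tau-7\epsilon$ for all probability measures $\pi\le N\mu$. These centroids form a compact convex set. Hence $f_0<\gamma\tau-7\epsilon$ on

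$$Z=\operatorname{conv}\big(X_0\cup\{\mathrm c(\pi):\pi\le N\mu\}\big).$$

Condition (3.3) holds. Otherwise, conditioning $\mu$ on the offending halfspace would give some $\pi\le N\mu$ with $\mathrm c(\pi)\notin Z$.

In each hard instance below, $Z$ and some point of $\operatorname{supp}\mu$ are feasible, so $f^*\ge\tau$. Since $f_0$ is 1-Lipschitz, a $(\gamma,\epsilon)$-accurate algorithm must have

$$\mathbb E[\operatorname{dist}(\bar x,Z)]>6\epsilon. \tag{4.1}$$

*The bound on $Q$.* Draw $y\sim\mu$ and let $K_y=\operatorname{conv}(Z\cup\{y\})$. Use the noise-free constraint $f_1=\operatorname{dist}(\cdot,K_y)-\epsilon$. The subgradient returned at $x$ is the unit vector along $x-\Pi_{K_y}x$, or zero if $x\in K_y$.

Fix the random seed and run the algorithm with $Z$ in place of $K_y$. Its queries and its output form at most $Q+1$ points, which do not depend on $y$. For such a point $x$, put $a=x-\Pi_Zx$. If $\langle a,y\rangle\le\sigma_Z(a)$, then $\Pi_{K_y}x=\Pi_Zx$.

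By (3.3), this holds at all these points except with probability $(Q+1)/N$. In that case the two runs coincide, and $\operatorname{dist}(\bar x,Z)\le[f_1(\bar x)]_++\epsilon$. Now (4.1) gives $6\epsilon<2\epsilon+(Q+1)/N$, as claimed.

*The bound on $S$.* The claim is trivial for $N<4$. Otherwise take $M$, $l$ and $y_1,\dots,y_M$ from Lemma 3.4, and draw $j^*$ uniformly from $[M]$. A sample is a set $\xi\subseteq[M]$ that contains $j^*$ and contains each other index independently with probability $1/(6l)$. Put

$$F_1(x,\xi)=\operatorname{dist}\big(x,\operatorname{conv}(Z\cup\{y_j:j\in\xi\})\big)-\epsilon .$$

We let the algorithm see the sets $\xi$ themselves.

If $\bar x\in Z$, put $J=\emptyset$. Otherwise put $J=J(a)$, where $a$ is the unit vector along $\bar x-\Pi_Z\bar x$. Suppose $j^*\notin J$. A fresh $\xi$ then misses $J$ with probability at least $1/2$. When it does, the distance in the definition of $F_1(\bar x,\xi)$ is at least $\operatorname{dist}(\bar x,Z)-\epsilon$. Therefore

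$$\operatorname{dist}(\bar x,Z)\le3\epsilon+2[f_1(\bar x)]_+\qquad\text{whenever }j^*\notin J.$$

With (4.1), this gives $\mathbb P(j^*\in J)>\epsilon$.

Let $\mathbb P_0$ be the law under which every index is included with probability $1/(6l)$. Given $j^*$, the law of $S$ samples has density at most $(6l)^S$ with respect to $\mathbb P_0$. Hence

$$\epsilon<\frac{(6l)^S}{M}\sum_{j=1}^M\mathbb P_0(j\in J)\le\frac{3l\,(6l)^S}{M}.$$

It follows that $\mathcal N(\gamma,7\epsilon)=N+1\le4M^2\le(6/\epsilon^2)^{2S+4}$. □

Together, the two theorems relate the two sampling models to each other.

**Corollary 4.3.** *Fix $\gamma$, $m$ and one objective in each dimension $n$. The following are equivalent:*

- *$Q(\gamma,\epsilon)$ is bounded in $n$ for every $\epsilon$;*
- *$S(\gamma,\epsilon)$ is bounded in $n$ for every $\epsilon$;*
- *$\mathcal N(\gamma,\epsilon)$ is bounded in $n$ for every $\epsilon$.*

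*Moreover, $Q(\gamma,\epsilon)$ is polynomially bounded in $n$ for every $\epsilon$ if and only if $S(\gamma,\epsilon)=O(\log n)$ for every $\epsilon$.*

## 5 Non-monotone case

Let Assumption 1.4 hold, with $X_0=\{x^0\}$ and $h=\|x^0\|_\infty<1$. Put $\gamma_0=(1-h)/4$. With $z_s=x^0+s(p-x^0)$, define

$$\mathcal M(p)=\frac{x^0+p}{2},\qquad\Gamma_v(p)=\int_0^{1/2}\frac{\nabla f_0(z_s)}{4(1-s)^3}\,ds. \tag{5.1}$$

The weight has mass $3/8$, and the field does not depend on $v$. The comparison in [25] discards the value at $y\wedge z_s$. Keeping it gives the next lemma, proved in Appendix B.1.

**Lemma 5.1.** *The choice (5.1) satisfies (3.1) and (3.2).*

**Theorem 5.2.** *Let $n^{-1/2}\le\Delta\le\gamma_0/64$. With $k=\lfloor\gamma_0/(64\Delta)\rfloor$, Algorithm 2 is $(\gamma_0+\Delta,7\epsilon)$-accurate and uses at most*

$$\epsilon^{-C}\log(2m)\,\exp\big(C\gamma_0^{-2}\,n\Delta^2\log(1/\Delta)\big)$$

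*samples of the objective and the constraints, each evaluated once.*

*Proof.* We have $1\le k\le\sqrt n$, $\gamma_0/(64k)\ge\Delta$, $k\ge\gamma_0/(128\Delta)$ and $2k\le1/\Delta$. Apply Lemmas 3.3 and 5.1. □

The averaging number shows that this exponent cannot be improved.

**Theorem 5.3.** *Let $11/n\le\Delta\le1/3$ and $X=\{x\in[0,1]^n:x_n\ge h\}$, with $D=\sqrt n$. There are a quadratic DR-submodular $f_0$ and a point $x^0\in X$, with $\|x^0\|_\infty=h=\min_{x\in X}\|x\|_\infty$, such that*

$$\log\mathcal N\big(\gamma_0+\Delta,\ \Delta^2/80\big)\ge\tfrac1{40}\,n\Delta^2\log(1/\Delta). \tag{5.2}$$

*Proof.* Put $k=\lceil4/\Delta\rceil$ and $B=\lfloor(n-1)/(2k)\rfloor$, so that $B\ge n/(4k)\ge n\Delta/20$. From the first $n-1$ coordinates, form $B$ disjoint blocks $(a^j,c^j)\in[0,1]^k\times[0,1]^k$. We use the directed-cut function that underlies the constructions of [24, 19]:

$$f_0(x)=\frac1n\sum_{j=1}^B\sum_{i=1}^ka^j_i(1-c^j_i).$$

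It is DR-submodular and satisfies Assumption 1.1. In all points below, the coordinates outside the blocks equal $h$. Let $x^0$ have blocks $(\mathbf 0,h\mathbf 1)$. Under $\mu$, each block is independently $(e_i,\mathbf 1-e_i)$ with $i$ uniform in $[k]$. Then $f_0=B/n$ on $\operatorname{supp}\mu$.

If $\pi\le N\mu$, the blocks of $\mathrm c(\pi)$ are $(q^j,\mathbf 1-q^j)$, where the $q^j$ are the marginals of $\pi$. At the point $(1-s)x^0+s\,\mathrm c(\pi)$, block $j$ contributes

$$s(1-s)(1-h)+s^2\sum_i(q_i^j)^2\le\gamma_0+\sum_i(q^j_i)^2 \tag{5.3}$$

to $nf_0$. Take $N=\mathcal N(\gamma_0+\Delta,\Delta^2/80)$. Definition 1.1 and Lemma 3.5 give

$$\gamma_0+\Delta-\frac{n\Delta^2}{80B}\le\gamma_0+\frac1k+\frac{\log N}{B(\log k-1)} .$$

Both $1/k$ and $n\Delta^2/(80B)$ are at most $\Delta/4$. Also $\log k-1\ge\log(1/\Delta)$. This yields (5.2). □

**Corollary 5.4.** *Fix $m$ and $h<1$. Let $Cn^{-1/2}\le\Delta\le\gamma_0/64$ and $\epsilon=\Delta^2/560$. In the worst case, the number of samples that a $(\gamma_0+\Delta,\epsilon)$-accurate stochastic approximation algorithm needs is*

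$$\exp\big(\Theta(n\Delta^2\log(1/\Delta))\big).$$

*If the sampled functions are revealed in full, $\Omega(n\Delta^2)$ samples are still necessary.*

*Proof.* Use Theorem 5.2 with $\epsilon/7$ for the upper bound, and Theorems 5.3 and 4.2 for the lower bounds. Powers of $\epsilon$ are absorbed because $\log(1/\epsilon)=O(\log(1/\Delta))$ and $n\Delta^2\ge C^2$. □

## 6 Monotone case

Let Assumption 1.4 hold with $f_0$ nondecreasing, and put $\gamma_0=1-1/e$. No feasible point has to be known. For $p\ge v$, let $z_s=v+s(p-v)$ and define

$$\mathcal M(p)=p,\qquad\Gamma_v(p)=\int_0^1e^{s-1}\nabla f_0(z_s)\,ds. \tag{6.1}$$

The following lemma is proved in Appendix B.2.

**Lemma 6.1.** *The choice (6.1) satisfies (3.1) and (3.2).*

**Theorem 6.2.** *For monotone objectives, Theorem 5.2 holds with $\gamma_0=1-1/e$. Conversely, let $11/n\le\Delta\le1/3$, $X=[0,1]^n$ and $X_0\subseteq\{\mathbf 0\}$. Then some monotone DR-submodular polynomial satisfies (5.2) with this $\gamma_0$.*

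*Proof.* The first claim follows from Lemmas 3.3 and 6.1. For the second, take $k,B,D$ as in Theorem 5.3, form $B$ disjoint blocks $a^j\in[0,1]^k$, and put

$$f_0(x)=\frac1n\sum_{j=1}^B\Big(1-\prod_{i=1}^k(1-a^j_i)\Big).$$

Under $\mu$, the blocks are independent and uniform on $\{e_1,\dots,e_k\}$, and the other coordinates are zero. Then $f_0=B/n$ on $\operatorname{supp}\mu$, and $u=f_0$ by monotonicity. For a probability vector $q$,

$$e\prod_i(1-q_i)=\prod_i(1-q_i)e^{q_i}\ge\prod_i(1-q_i^2)\ge1-\sum_iq_i^2 .$$

Each block of $\mathrm c(\pi)$ therefore contributes at most the right side of (5.3). The rest of that proof applies unchanged. □

**Corollary 6.3.** *Corollary 5.4 holds for monotone objectives with $\gamma_0=1-1/e$.*

**Remark 6.1.** Take $k=\lfloor\sqrt n\rfloor$ in Algorithm 2, so that $L\le8$. In both cases the algorithm then attains the ratio $\gamma_0(1+\frac1{64\sqrt n})$ with polynomially many samples and projections onto sets $X_v$. By the lower bounds, no polynomial number of samples gains more than $O(n^{-1/2})$ at accuracy $1/n$.

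## 7 Illustrative examples

We estimate the averaging number for two of the models used in [16]. Both are normalized as in Assumption 1.1, with $X_0=\emptyset$.

### 7.1 Influence maximization

The budget allocation objective is a sum of terms $1-\prod_s(1-p_s)^{x_s}$ with $0\le p_s<1$. Each term is concave, so $\mathcal N(1,\epsilon)=1$.

Suppose now that one may also choose among $J$ campaigns. The objective becomes a maximum of $J$ such functions, which need not be concave or submodular. Conditioning $\mu$ on the campaign that is most often best gives $\mathcal N(1,\epsilon)\le J$. Ratio one therefore costs $O(b\epsilon^{-4}\log(2J))$ reusable samples.

### 7.2 Quadratic programming

Let $f_0$ be quadratic, with Hessian $H$ of operator norm at most one. Let $d(\epsilon)$ be the number of eigenvalues of $H$ larger than $\epsilon$, the threshold rank familiar from [3].

**Proposition 7.1.** *For every $X$, $\log\mathcal N(1,\epsilon)\le d(\epsilon)\log(1+2/\sqrt\epsilon)$. If $X$ is a ball of diameter one, then also $\log\mathcal N(1,\epsilon)\ge4\epsilon\,(d(16\epsilon)-1)$.*

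*Proof.* Let $P$ project onto the eigenvectors with eigenvalue above $\epsilon$. Cover $PX$ by at most $(1+2/\sqrt\epsilon)^{d(\epsilon)}$ balls of radius $\sqrt\epsilon$. Let $\pi$ be $\mu$ conditioned on $Py$ lying in the most likely ball. Then

$$\mathbb E_\pi[f_0]-f_0(\mathrm c(\pi))\le\tfrac\epsilon2+\tfrac12\mathbb E_\pi\|P(y-\mathrm c(\pi))\|^2\le\epsilon .$$

For the converse, let $z$ be the center of $X$ and suppose $d=d(16\epsilon)-1\ge1$. In the span of the eigenvectors with eigenvalue above $16\epsilon$, choose orthonormal $v_1,\dots,v_d$ orthogonal to $\nabla f_0(z)$. Let $\mu$ be uniform on the points $z+\frac1{2\sqrt d}\sum_i\pm v_i$. At these points $f_0\ge f_0(z)+2\epsilon$.

If $\pi\le N\mu$, subadditivity of entropy and Pinsker's inequality give $\|\mathrm c(\pi)-z\|^2\le\log N/(2d)$. Hence $f_0(\mathrm c(\pi))\le f_0(z)+\log N/(4d)$, and the claim follows. □

The quadratic programs in [16] have Hessian entries in $[-10,0]$ and values of order $n^2$ on the cube. After normalization with $D=\sqrt n$, the Hessian has bounded Frobenius norm, so $d(\epsilon)=O(\epsilon^{-2})$. Given such an objective, ratio one is attainable under arbitrary convex expectation constraints with a sample size independent of $n$. The sparse quadratic of Theorem 5.3, by contrast, requires $\Omega(n)$ reusable samples for a fixed gain over $(1-h)/4$.

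## 8 Conclusion

For any given Lipschitz objective, the cost of convex expectation constraints is determined by its averaging number. The cost is nearly linear in that number for stochastic approximation, and logarithmic when samples can be reused. For DR-submodular objectives, a gain of $\Delta$ over the classical ratios costs $\exp(\Theta(n\Delta^2\log(1/\Delta)))$ samples in the worst case. Two questions remain open here: the optimal powers of $\epsilon$ in Theorem 4.1, and a characterization for general classes of objectives that must themselves be sampled.

## A Proofs of auxiliary lemmas in Section 3

### A.1 Proof of Lemma 3.1

As long as some finitely supported probability measure $\omega'$ on $X$ has $\Psi_{\omega'}\ge2\Psi_\omega$ on $Y_\tau$, replace $\omega$ by $\omega'$. Since $e^{-\beta}\le\Psi\le1$ on $X$, this process stops at some $\omega^+$.

Consider the game with payoff $R(y,w)=\kappa(y,w)/\Psi_{\omega^+}(y)$, which is uniformly continuous on $Y_\tau\times X$. Choose finite nets of $Y_\tau$ and $X$ so fine that moving either argument to its net changes $R$ by at most $1/2$. By the stopping rule, against every mixed strategy on the net of $X$, some point of the net of $Y_\tau$ has payoff at most $5/2$. The minimax theorem then gives a finitely supported probability measure $\mu$ on $Y_\tau$ with

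$$\mathbb E_{y\sim\mu}[R(y,w)]\le3 \tag{A.1}$$

for all $w\in X$. Since $\kappa(y,w)\le\kappa(y,\Pi_Xw)$ for $y\in X$, inequality (A.1) holds for all $w\in\mathbb R^n$.

We choose $\pi_1,\dots,\pi_N$ in turn. The remainder $\mu_j=\mu-\frac1{2N}\sum_{i<j}\pi_i$ has mass above $1/2$. Applying Definition 1.1 to its normalization gives a probability measure $\pi_j\le2N\mu_j$ whose centroid $p_j$ satisfies $u(p_j)\ge\gamma\tau-\epsilon$. The next remainder is nonnegative, so $\sum_j\pi_j\le2N\mu$.

For each $y$, the weights $\omega^+(w)R(y,w)$ sum to one. Draw $y\sim\pi_j$, then draw $w$ with these weights, and let $\rho_j$ be the law of $w$. By (A.1),

$$\sum_j\rho_j(w)\le2N\omega^+(w)\,\mathbb E_\mu[R(y,w)]\le6N\omega^+(w).$$

Finally, put $v=p_j-\mathrm c(\rho_j)=\mathbb E[y-w]$. Then $\mathbb E[\|y-w\|^2-\|y-w-v\|^2]=\|v\|^2$. Jensen's inequality and (A.1) give

$$e^{\beta\|v\|^2}\le\mathbb E\Big[\frac{\kappa(y,w+v)}{\kappa(y,w)}\Big]=\sum_w\omega^+(w)\,\mathbb E_{y\sim\pi_j}[R(y,w+v)]\le6N .$$

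By the choice of $\beta$, $\|v\|\le\epsilon$. □

### A.2 Proof of Lemma 3.2

Consider round $t$, which takes $\omega_t$ to $\omega_{t+1}$. Let $w'=\Pi_X(w-\frac\epsilon{2\beta}\nabla\ell_j)$. Projection does not increase the distance to $x^*$. Completing the square and using $\beta\ge1$, we obtain

$$\kappa(x^*,w')\,e^{-\epsilon\ell_j(w)}\ge\kappa(x^*,w)\,e^{-\epsilon\ell_j(x^*)-\epsilon^2}.$$

Put $\theta_j=\Psi_{\rho_j}(x^*)/(6N\Psi_{\omega^+}(x^*))$. These numbers are nonnegative, sum to at most one, and are fixed before the batches of the round are drawn. By the last display,

$$\frac{W\,\Psi_{\omega_{t+1}}(x^*)}{\Psi_{\omega^+}(x^*)}\ge1-\sum_j\theta_j+\sum_j\theta_je^{-\epsilon\ell_j(x^*)-\epsilon^2}\ge\exp\Big(-\epsilon\sum_j\theta_jG(x^*,\zeta_j)-\epsilon^2\Big).$$

The second step uses Jensen's inequality and $\ell_j\le G(\cdot,\zeta_j)$.

On $X$ we have $|\ell_j|\le2$, and $e^{-s}\le1-s+s^2$ for $|s|\le1$. Lemma 3.1 gives $\ell_j(\mathrm c(\rho_j))\ge G(p_j,\zeta_j)-\epsilon$. Hence

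$$\log W\le W-1\le\frac1{6N}\sum_j\big(-\epsilon\ell_j(\mathrm c(\rho_j))+4\epsilon^2\big)\le-\frac\epsilon6\Big(\frac1N\sum_jG(p_j,\zeta_j)-5\epsilon\Big).$$

Since $x^*\in Y_\tau$, we also have $\Psi_{\omega^+}(x^*)\ge\Psi_{\omega_t}(x^*)$. Combining these bounds,

$$\log\frac{\Psi_{\omega_{t+1}}(x^*)}{\Psi_{\omega_t}(x^*)}\ge\frac\epsilon6(U_t-11\epsilon),\qquad U_t=\frac1N\sum_jG(p_j,\zeta_j)-6\sum_j\theta_jG(x^*,\zeta_j).$$

The left sides sum to at most $\beta$, so $\sum_tU_t\le12\epsilon T$ on every sample path.

Let $\mathbb E_t$ denote expectation given the earlier rounds. If every listed point has $g>25\epsilon$, then (2.1) gives $\mathbb E_t[U_t]>19\epsilon$ for all $t$. In that case $\sum_t(\mathbb E_t[U_t]-U_t)>7\epsilon T$. As $|U_t|\le7$, this martingale has variance at most $49T$. By Chebyshev's inequality, the event has probability at most $1/(\epsilon^2T)\le\epsilon$. □

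### A.3 Proof of Lemma 3.3

A recorded point has at most $\binom{n+L}{L}$ admissible sums of atoms, so the algorithm makes at most $K$ steps. Moreover,

$$\log\binom{n+L}{L}\le L\log\big(e(1+n/L)\big)\le Cnk^{-2}\log(2k),$$

which gives the sample bound. The random terms in each estimate have norm at most one, since $\nabla\mathcal B$ is computed exactly. By Chebyshev's inequality, all estimates are within $\epsilon$ with probability at least $1-\epsilon$. We work on this event. Every recorded $p$ then has $g(p)\le5\epsilon$, and hence $\max_if_i(\mathcal M(p))\le5\epsilon$.

*The subroutine.* Suppose $x^*\in X_v$. We always have $\|d\|\le2/\epsilon$. A step with $\langle d,x^*-p\rangle\ge\epsilon$ therefore decreases $\|p-x^*\|^2$ by at least $\epsilon^4/4$, so some step has $\langle d,x^*-p\rangle<\epsilon$. At an unrecorded point,

$$\langle d,x^*-p\rangle\ge g(p)-g(x^*)-\epsilon\ge\epsilon.$$

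Thus some recorded point satisfies

$$\langle\Phi(p),x^*-p\rangle\le2\epsilon. \tag{A.2}$$

*The first stage.* Put $\Lambda=\gamma_0f^*/(64k)$. We show that some recorded point $p$ has

$$f_0(\mathcal M(p))\ge\gamma_0f^*+\Lambda-4\epsilon. \tag{A.3}$$

Take the run of Step 1 with $\Lambda-\epsilon<\lambda\le\Lambda$, and a point $p$ satisfying (A.2). Let

$$V=f_0(\mathcal M(p)),\qquad A=\frac1n\sum_i\frac{x_i^*}{p_i+\delta}.$$

Then $\langle\nabla\mathcal B(p),x^*-p\rangle\ge A-1$.

Division with remainder in each coordinate gives $x^*=y'+r'$. Here $y'$ is a sum of at most $nA/k$ atoms of $p$, and $\mathbf 0\le r'\le k(p+\delta\mathbf 1)$. The vector $r=r'\wedge kp$ has $\|r-r'\|\le k\epsilon$. Applying (3.2) with $y=x^*$, and then (A.2), we get

$$V\ge\gamma_0f^*+\frac{\gamma_0}{4k}[f_0(r')-V]_++\lambda(A-1)-3\epsilon. \tag{A.4}$$

The point $p$ itself satisfies (A.3) in each of three cases.

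- If $V\ge\frac34f^*$, this follows from $\gamma_0(1+\frac1{64})<\frac34$.
- If $A\ge2$, it follows from (A.4) and $\lambda>\Lambda-\epsilon$.
- If $V<\frac34f^*$ and $f_0(r')\ge\frac78f^*$, the second term in (A.4) is at least $2\Lambda$ and the third is at least $-\Lambda$.

*The second stage.* In the remaining case, $A<2$ and $f_0(r')<\frac78f^*$. By subadditivity, $f_0(y')>f^*/8$. Divide the at most $2n/k$ atoms of $y'$ into $k$ groups of size at most $L$. By subadditivity again, the sum $v$ of some group has $f_0(v)\ge f^*/(8k)$.

Since $v\le x^*$, the run of Step 2 for this $v$ records a point $p'\ge v$ satisfying (A.2). By (3.1),

$$f_0(\mathcal M(p'))\ge\gamma_0f^*+2\Lambda-2\epsilon,$$

which proves (A.3).

Selecting by estimated value loses at most $2\epsilon$ more. The failure event adds at most $\epsilon$ to the expected error and to the expected violation. □

### A.4 Proof of Lemma 3.4

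Draw $y_1,\dots,y_M$ independently from $\mu$. For each vector $a$, fix $z(a)\in Z$ attaining $\sigma_Z(a)$.

Suppose that a unit vector $a$ has $|J(a)|\ge3l$. Run the perceptron algorithm from $a_0=\mathbf 0$: while some $j\in J(a)$ has $\langle a_s,y_j\rangle\le\sigma_Z(a_s)$, set $a_{s+1}=a_s+y_j-z(a_s)$. Then $\|a_s\|^2\le s$ and $\langle a,a_s\rangle\ge s\epsilon$, so the process stops after at most $l$ steps.

The final vector $a'$ is determined by the sequence of points used. At least $2l$ unused indices satisfy $\langle a',y_j\rangle>\sigma_Z(a')$.

There are at most $2M^l$ index sequences of length between $1$ and $l$. By independence and (3.3), the probability that some sequence has $2l$ such unused indices is at most

$$2M^l\binom{M}{2l}N^{-2l}\le M^{3l}N^{-2l}\le M^{-l}<1 .$$

Some choice of the points therefore has the required property. □

### A.5 Proof of Lemma 3.5

Let $\psi(w)=w\log w-w+1$. Taylor's formula gives

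$$\psi(w)=(w-1)^2\int_0^1\frac{1-s}{1+s(w-1)}\,ds.$$

The integral decreases in $w$. For $0\le w\le k$, it follows that

$$\psi(w)\ge(w-1)^2\frac{\psi(k)}{(k-1)^2}\ge(w-1)^2\frac{\log k-1}{k}.$$

The relative entropy of $q^j$ with respect to the uniform distribution is therefore

$$\frac1k\sum_i\psi(kq^j_i)\ge(\log k-1)\Big(\sum_i(q_i^j)^2-\frac1k\Big).$$

Since $\mu$ is a product measure, these relative entropies sum to at most $\mathrm{KL}(\pi\|\mu)\le\log N$. □

## B Proofs of lemmas in Sections 5 and 6

In both proofs, $\phi(s)=f_0(z_s)$.

### B.1 Proof of Lemma 5.1

Let $\mathbf 0\le v\le y\wedge p$. We have $1-\|z_s\|_\infty\ge(1-s)(1-h)$ and $sv\le y\wedge z_s$. The second inequality in (1.2) gives

$$f_0(y\vee z_s)\ge(1-s)(1-h)f_0(y),$$

$$f_0(y\wedge z_s)=f_0\big((y\wedge z_s)\vee sv\big)\ge(1-s)(1-h)\,sf_0(v).$$

Also $\langle\nabla f_0(z_s),p-z_s\rangle=(1-s)\phi'(s)$. The first inequality in (1.2) now yields

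$$\langle\nabla f_0(z_s),y-p\rangle+(1-s)\phi'(s)+2\phi(s)\ge(1-s)(1-h)\big(f_0(y)+sf_0(v)\big).$$

Dividing by $4(1-s)^3$ and integrating over $[0,1/2]$, we obtain

$$\langle\Gamma_v(p),y-p\rangle+\phi(\tfrac12)-\tfrac14\phi(0)\ge\gamma_0\big(f_0(y)+(1-\log2)f_0(v)\big).$$

This implies (3.1), because $\phi(0)\ge0$ and $1-\log2>1/4$. For (3.2), take $v=r/k$ and use $f_0(r/k)\ge f_0(r)/k$. □

### B.2 Proof of Lemma 6.1

Write $y-v=(y\vee z_s-z_s)+(y\wedge z_s-v)$. Concavity along nonnegative directions and monotonicity give

$$\langle\nabla f_0(z_s),y-p\rangle+\phi'(s)\ge f_0(y)-\phi(s)+E(s),$$

where $E(s)=\langle\nabla f_0(z_s),y\wedge z_s-v\rangle\ge0$. Multiplying by $e^{s-1}$ and integrating,

$$\langle\Gamma_v(p),y-p\rangle+f_0(p)\ge\gamma_0f_0(y)+\frac{f_0(v)}e+\int_0^1e^{s-1}E(s)\,ds .$$

Since $1/e\ge\gamma_0/4$, this proves (3.1).

Now take $v=\mathbf 0$ and $\mathbf 0\le r\le y\wedge kp$. Then $y\wedge z_s\ge(s/k)r$ and $r\ge r\vee z_s-z_s$. Hence

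$$E(s)\ge\frac sk\langle\nabla f_0(z_s),r\vee z_s-z_s\rangle\ge\frac sk\big(f_0(r)-f_0(p)\big).$$

Together with $E\ge0$ and $\int_0^1se^{s-1}\,ds=1/e$, this proves (3.2). □
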